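# The cost of leaving two moral values unranked: lower bounds for minimal ethical embeddings

Claude

*Autonomous unpublished manuscript*

**Keywords:** Value alignment; Multi-objective reinforcement learning; Computational complexity

## Abstract

An ethical embedding weighs the rewards of several moral values so that every optimal policy is aligned with a value system. Rodriguez-Soto et al. compute minimal embeddings when the values are totally ordered and the agent's own objective, achievement, is not ranked first. This paper shows that, unless P = NP, total orders are the only value systems for which minimal embeddings can be computed efficiently. Fix a rational discount factor and any partial order that ranks some value above achievement and leaves two values incomparable. Call a policy aligned if no other is better under every completion of the order. We prove that it is NP-hard to distinguish environments with state set $S$ that have an embedding of cost at most 6 from those in which all embeddings cost more than $2^{|S|}$. For the same value systems, algorithms that only call a single-objective solver need $2^{\Omega(|S|)}$ calls, unconditionally. For total orders, the infimum cost is the value of a small linear program. However, if a fixed margin over the other convex hull vertices is required, as in the existing algorithm, the optimum is coNP-hard to approximate from three values on.

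## 1. Introduction

Autonomous agents increasingly take decisions that affect several human values at once. One way of aligning a learning agent with those values is to design its environment so that aligned behaviour is optimal. Rodriguez-Soto et al. [1], extending [2], do so by giving each value a reward function and computing weights that merge these rewards into one. Since incentives are costly, they look for the cheapest such *ethical embedding*.

Their approach has two limits. It requires a total order over the values, which they adopt because it allows formal guarantees. It also computes a convex hull of policies, at a cost that grows exponentially in their experiments, and they suggest obtaining the weights directly as future work. The first limit arises in their own driving scenario. A society may agree that safety outranks both achievement and comfort without agreeing on how to rank those two.

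We ask how far these limits can be removed. Throughout, the discount factor is fixed and some value is ranked above achievement. We make three contributions.

First, we show that *every* such value system with an incomparable pair makes the minimal embedding NP-hard to approximate, with a gap between cost 6 and cost $2^{|S|}$ (Theorem 1). Three values suffice, and the environments are acyclic with rewards in $\{0,1\}$. Since total orders are tractable, this classifies all of these value systems (Corollary 1). The exponent of the gap is optimal up to a constant. So is the exponent of the resulting bound on running time, under the Exponential Time Hypothesis.

Second, for the same value systems, we prove without complexity assumptions that a designer who only observes optimal policies of scalarised environments needs exponentially many of them (Theorem 2).

Third, we return to total orders. The linear program of [1] requires the aligned policy to win by a margin $\epsilon$. For every fixed $\epsilon>0$ and at least three values, its optimum is coNP-hard to approximate (Theorem 3). Hence no method can reproduce those weights in polynomial time unless P = NP, whether or not it computes a hull.

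All three results concern exact alignment. They use stochastic transitions and policies whose values differ by exponentially small amounts.

Section 2 gives the background, and Section 3 formalises the problem for partial orders. Section 4 proves the first two lower bounds. Section 5 gives matching upper bounds and treats the margin. Section 6 reviews related work, and Section 7 concludes.

## 2. Background

### 2.1. Multi-objective reinforcement learning

An *environment* is a finite multi-objective Markov decision process $\mathcal M=\langle S,\mathcal A,R,T\rangle$ with rewards $R(s,\alpha)\in\mathbb Q^n$, rational transition probabilities and an initial state $s_0$. We fix a rational discount factor $\gamma\in(0,1)$. Let $X(s)$ be the set of *value vectors* (expected discounted reward vectors) that policies, possibly randomised, obtain from state $s$. We write $X=X(s_0)$.

For a weight vector $w\in\mathbb R^n$ and a function $U:S\to\mathbb R$, let

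$$U_w(s)=\max_{x\in X(s)}w\cdot x,\qquad Q_{w,U}(s,\alpha)=w\cdot R(s,\alpha)+\gamma\sum_{s'}T(s,\alpha,s')\,U(s').$$

A vector $x\in X$, or a policy attaining it, is *$w$-optimal* if $w\cdot x=U_w(s_0)$. We use two standard facts [3,4].

- **(F1)** $X(s)$ is a linear image of the polytope of occupancy measures, which has a description of polynomial size. Stationary policies attain all points of $X(s)$, and deterministic stationary policies attain its vertices.
- **(F2)** $U_w$ is the unique solution of $U(s)=\max_\alpha Q_{w,U}(s,\alpha)$, and the least function with $U(s)\ge Q_{w,U}(s,\alpha)$ for all $s,\alpha$. A policy is $w$-optimal if and only if it almost surely uses only maximising actions.

We also use the following consequence of the Exponential Time Hypothesis (ETH): satisfiability of 3-CNF formulas with $m$ variables and $k$ clauses cannot be decided in time $2^{o(m+k)}$ [5].

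### 2.2. Ethical embedding for totally ordered values

In [1], each reward coordinate is a moral value, and coordinate $a$ is achievement. The values are totally ordered, and $a$ is not first. A policy is value-aligned if it attains the lexicographic maximum $x^*$ of $X$.

The algorithm of [1] first computes the *partial convex hull* $P$, which we take to be the set of vertices of $X$ that are optimal for some positive weight vector. It then solves

$$\min\ w\cdot x^*\quad\text{s.t.}\quad w\cdot x^*\ge w\cdot x+\epsilon\ \ \ \forall x\in P\setminus\{x^*\},\qquad w>0,\quad w_a=1. \tag{1}$$

## 3. Formalisation of the embedding problem for partially ordered values

We first drop the requirement that all values be comparable, while keeping achievement below some ethical standard. Formally:

**Definition 1 (Value system).** A value system is a strict partial order $\succ$ on the values $\{1,\dots,n\}$ such that $u\succ a$ for some value $u$. A *completion* is a total order that extends $\succ$.

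We reject a policy only when all completions agree that another is better. This is the usual prioritised order [6], known in autonomous driving through rulebooks [7].

**Definition 2 (Value-aligned policy).** A vector $x'$ *dominates* $x$, written $x'\sqsupset x$, if it is lexicographically greater under every completion. A policy is value-aligned if no vector of $X$ dominates its value vector.

For a total order this is the definition of [1]. Dominance is transitive, because each lexicographic order is. It also has a direct description.

**Lemma 1.** *Let $D$ be the set of values on which $x'$ and $x$ differ. Then $x'\sqsupset x$ if and only if $D\neq\emptyset$ and $x'_i>x_i$ for every $\succ$-maximal element $i$ of $D$.*

*Proof.* In any completion, the first element of $D$ is maximal in $D$. Conversely, each maximal $i\in D$ is the first element of $D$ in some completion: list the values ranked above $i$, then $i$, then the others. ∎

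**Problem 1 (Minimal ethical embedding).** An *embedding* is a vector $w>0$ with $w_a=1$ for which every $w$-optimal policy is value-aligned. Its *cost* is $U_w(s_0)$. Compute the infimum cost, and an embedding whose cost is close to it.

For total orders, the cost is the objective of (1), and Problem 1 is (1) with strict inequalities in place of the margin.

A designer could always pick a completion and apply [1]. The next example shows that even the best completion can be arbitrarily expensive.

**Example 1.** Let safety outrank achievement and comfort, which are incomparable. For $0<\tau<1$, consider a single decision among five actions with rewards (safety, achievement, comfort)

$$(1,4,0),\quad(1,3,3),\quad(1,0,4),\quad(1-\tau,5,0),\quad(1-\tau,0,5).$$

The weights $(1,1,1)$ select the second action, which is aligned, at cost 7. Ranking achievement above comfort forces the first action to beat the fourth, so $w_1>1/\tau$. Ranking comfort above achievement forces the third action to beat the second and the fifth, so $\tau w_1>w_3>3$. Both completions cost more than $1/\tau$.

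### 3.1. Solvability

Completions do show that embeddings exist. The following is the classical argument with rapidly decreasing weights (see [8] and Theorem 1 of [1]).

**Proposition 1.** *An embedding can always be computed in polynomial time. If all rewards lie in $\{0,1\}$ and all transition probabilities in $\{0,\frac12,1\}$, its cost is at most $2^{O(n|S|)}$.*

*Proof.* Number the values according to a completion, and let $x^*$ be the lexicographic maximum of $X$. It is a vertex, and it is undominated.

By (F1), each vertex is obtained by solving the linear system $(I-\gamma T^\pi)V=R^\pi$ of a deterministic policy $\pi$. Cramer's rule therefore gives an integer $B$ of polynomial length such that all non-zero coordinate differences between vertices have absolute value in $[1/B,B]$. For the restricted data, $B=2^{O(|S|)}$.

Set $w^\circ_i=(B^2+2)^{a-i}$. If another vertex $x$ first differs from $x^*$ in coordinate $i$, then

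$$w^\circ\cdot(x^*-x)\ \ge\ w^\circ_i\Big(\frac1B-\frac{B}{B^2+1}\Big)>0 .$$

Thus $x^*$ is the only $w^\circ$-optimal vector. The cost bound follows from the size of the weights. ∎

## 4. Hardness of the minimal embedding problem

Our construction has three steps:

1. Make the difference between the optimal values of two states evaluate a circuit.
2. Make this difference positive for some weights exactly when a formula is satisfiable.
3. Build an environment whose cheap embeddings are confined to those weights.

Let $\theta=\gamma/2<1/2$, and let $e_i$ be the unit reward for value $i$. Every environment has an absorbing state $\bot$ with zero reward. An action *leading to* $\{p,q\}$ moves to $p$ or $q$ with probability $1/2$ each, where $p=q$ is allowed. If its reward is $r$, its scalarised value is

$$w\cdot r+\theta\,(U_w(p)+U_w(q)).$$

Rewards are zero unless stated. A *leaf* with reward $r$ is a state whose only action has reward $r$ and leads to $\{\bot,\bot\}$. A *delay* of a state $p$ is a state whose only action leads to $\{p,\bot\}$. A chain of $j$ delays multiplies $X(p)$ by $\theta^j$.

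### 4.1. Computation with pairs of states

The optimal value of one state is convex in $w$, but a difference of two need not be. We say that a pair of states $(p,q)$ *carries* the function $f(w)=U_w(p)-U_w(q)$. For instance, $(\bot,\bot)$ carries 0, and a leaf with reward $e_i$ paired with $\bot$ carries $w_i$.

**Lemma 2.** *Suppose that $(p,q)$ carries $f$ and $(p',q')$ carries $g$. Each of*

$$-f,\qquad\theta(f+g),\qquad\theta\max(f,g),\qquad\theta\min(f,g)$$

*is carried by some pair after adding at most two states, with zero rewards, at most two actions each, and no new cycles.*

*Proof.* The pair $(q,p)$ carries $-f$. For the sum, take one state leading to $\{p,p'\}$ and one leading to $\{q,q'\}$.

For the maximum, take one state with two actions, leading to $\{p,q'\}$ and to $\{p',q\}$, and one state leading to $\{q,q'\}$. Their values differ by

$$\theta\max\big(U_w(p)+U_w(q'),\,U_w(p')+U_w(q)\big)-\theta\big(U_w(q)+U_w(q')\big)=\theta\max(f,g).$$

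Finally, $\min(f,g)=-\max(-f,-g)$. ∎

In particular, one operation turns $f$ into $\theta f$, $2\theta f$ or $\theta|f|$.

### 4.2. Encoding of a formula in one weight ratio

Fix two distinct values $y,z$, and create leaves with rewards $e_y$ and $e_z$. Define

$$t_1=\theta^2(w_y-2w_z),\quad\sigma_1=\theta^2w_z,\qquad t_{j+1}=\theta^3(2|t_j|-\sigma_j),\quad\sigma_{j+1}=\theta^3\sigma_j .$$

Each stage takes a constant number of operations of Lemma 2. For example, $t_{j+1}=\theta\,(2\theta\cdot\theta|t_j|-\theta\cdot\theta\sigma_j)$.

We have $\sigma_j=\theta^{3j-1}w_z$. When $w_z>0$, the ratios $\rho_j=t_j/\sigma_j$ follow the tent map:

$$\rho_1=w_y/w_z-2,\qquad\rho_{j+1}=2|\rho_j|-1. \tag{2}$$

Reading bits from these iterates is a known technique for neural networks (see Section 6.3). We read the sign of $t_j$ as the truth value of variable $j$.

**Lemma 3.** *Let $\Phi$ be a 3-CNF formula with $m$ variables and $k$ clauses, and let $L=4m+k$. In polynomial time we can build $O(m+k)$ states, including a pair that carries a function $f$ of $(w_y,w_z)$ with these properties.*

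1. *If $\Phi$ is unsatisfiable, then $f(w)\le0$ for all $w$.*
2. *If $\Phi$ is satisfiable, then $f(w)>\theta^L$ for $w_z=1$ and some $w_y\in(1,3)$.*

*There are no cycles except at $\bot$, and the only non-zero rewards are $e_y$ and $e_z$, at the two leaves.*

*Proof.* Represent variable $j$ by $t_j$ and its negation by $-t_j$. Represent clause $i$, with literals $l_1,l_2,l_3$, by

$$C_i=\theta\max(\theta\max(l_1,l_2),l_3).$$

Set $F_1=C_1$, $F_i=\theta\min(F_{i-1},C_i)$ and $f=F_k$.

If $f(w)>0$, then every clause contains a literal whose function is positive. Making variable $j$ true exactly when $t_j(w)>0$ then satisfies $\Phi$. This proves the first property.

Now let $b\in\{-1,1\}^m$ be a satisfying assignment. Set $\rho_{m+1}=0$ and $\rho_j=b_j(1+\rho_{j+1})/2$ for $j=m,\dots,1$. These numbers obey the recursion in (2). Both $b_j\rho_j=|\rho_j|$ and $1-|\rho_j|$ are at least $(1-|\rho_{j+1}|)/2$. By downward induction, both are at least $2^{-(m+1-j)}\ge2^{-m}$.

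Take $w_z=1$ and $w_y=2+\rho_1\in(1,3)$. Every true literal has value at least $\theta^{3m-1}2^{-m}>\theta^{4m-1}$. Hence $C_i>\theta^{4m+1}$ for all $i$, and $f>\theta^{4m+k}$. ∎

### 4.3. Construction of the environment

From now until the end of Section 4, $y$ and $z$ are incomparable values, named so that $y\ne a$, and $u\succ a$. We allow $z=a$, and we allow $u\in\{y,z\}$. Thus one construction covers every position of the incomparable pair in the order.

Let $(p,q)$ carry $f$, and suppose that all rewards reachable from $p$ or $q$ are non-negative combinations of $e_y$ and $e_z$. Given integers $L,K\ge0$, use leaves and delays to create states $c$ and $d$ with

$$X(c)=\{\theta^{L+K}e_u\},\qquad X(d)=\{\theta^Le_a\}.$$

The environment $\mathcal M(p,q,L,K)$ has a new initial state $s_0$ with three actions, each with reward $e_u$:

- $\alpha_1$ leads to $\{p,c\}$;
- $\alpha_2$ leads to $\{q,c\}$;
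- $\alpha_3$ leads to $\{q,d\}$.

Action $\alpha_3$ is a misaligned version of $\alpha_2$, since it gives up some of value $u$ to gain achievement. The designer can deter it by making $w_u$ very large, or by finding weights for which $\alpha_1$ is attractive. Formally:

**Lemma 4.** *For $w>0$, all $w$-optimal policies of $\mathcal M(p,q,L,K)$ are value-aligned if and only if*

$$\max(f(w),0)+\theta^{L+K}w_u>\theta^Lw_a. \tag{3}$$

*In particular, every embedding with $f(w)\le0$ costs more than $\theta^{-K}$.*

*Proof.* Let $\delta=\theta(\theta^{L+K}e_u-\theta^Le_a)$. Since $u\succ a$, Lemma 1 gives $x+\lambda\delta\sqsupset x$ for all $x$ and all $\lambda>0$. The value vectors available after the three actions are

$$X_1=e_u+\theta\big(X(p)+\theta^{L+K}e_u\big),\qquad X_2=e_u+\theta\big(X(q)+\theta^{L+K}e_u\big),\qquad X_3=X_2-\delta ,$$

and $X$ is the convex hull of their union. Let $Z$ be the convex hull of $X_1\cup X_2$. Inequality (3) says exactly that the maximum of $w\cdot x$ is greater on $Z$ than on $X_3$.

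Suppose (3) fails. Then some $x\in X_3$ is $w$-optimal, and it is dominated by $x+\delta\in X_2$.

Suppose (3) holds, and let $x$ be $w$-optimal, so that $x\in Z$. Assume that $x'\in X$ dominates $x$. Write $x'=x''-\lambda\delta$ with $x''\in Z$ and $\lambda\ge0$. Then $x''\sqsupset x$ by transitivity. Two points of $Z$ can differ only on $y$ and $z$, which are incomparable. By Lemma 1, $x''$ is therefore greater than $x$ wherever they differ. Hence $w\cdot x''>w\cdot x$, which contradicts optimality.

Finally, if $w_a=1$ and $f(w)\le0$, then (3) gives $w_u>\theta^{-K}$. The cost is at least $w_u$, because all rewards are non-negative and the first is $e_u$. ∎

### 4.4. Hardness of approximation

We can now prove our main result.

**Theorem 1.** *Fix a value system (Definition 1) that is not a total order. It is NP-hard to distinguish between environments such that*

- *(a) some embedding has cost at most 6 and all weights in $[1,3]$, and*
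- *(b) every embedding has cost greater than $2^{|S|}$.*

*Under ETH, no algorithm distinguishes them in time $2^{o(|S|)}$. Both statements hold for environments that are acyclic apart from a terminal state, with at most three actions per state, rewards in $\{0,1\}$ and transition probabilities in $\{0,\frac12,1\}$.*

*Proof.* Given $\Phi$, take $(p,q)$ and $L$ from Lemma 3 and form $\mathcal M(p,q,L,K)$. It has $N+K$ states, where $N=O(m+k)$ does not depend on $K$. Choose the least $K$ with $\gamma^{-K}\ge2^N$. Then

$$|S|=O(m+k),\qquad\theta^{-K}=2^K\gamma^{-K}\ge2^{|S|}.$$

If $\Phi$ is satisfiable, take $w_y$ from Lemma 3 and set all other weights to 1. Then $w_a=1$ and $f(w)>\theta^L$, so $w$ is an embedding by Lemma 4. Each trajectory collects at most two non-zero rewards, each a unit vector. Hence the cost is at most 6.

If $\Phi$ is unsatisfiable, then $f\le0$ everywhere. By Lemma 4, every embedding costs more than $\theta^{-K}\ge2^{|S|}$.

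The statement under ETH follows because $|S|=O(m+k)$. ∎

The proof does not depend on the details of the cost. In case (a) all weights are at most 3, whereas in case (b) one weight must exceed $2^{|S|}$. The same hardness therefore holds for minimising the sum or the maximum of the weights.

### 4.5. A lower bound on calls to a single-objective solver

In large environments, a designer may only be able to try weights and observe what an agent learns. We model this by a *solver* which, given $w$, returns a $w$-optimal policy and its value vector.

**Theorem 2.** *Fix a value system (Definition 1) that is not a total order. For each $m\ge2$ there is a family of environments, with a common set $S$ of $O(m)$ states and rewards of $O(m)$ bits, each of which has an embedding of cost at most 7. There is a solver for this family with the following property. Any randomised algorithm that accesses the environment only through the solver, and for each member outputs an embedding of cost at most $2^{|S|}$ with probability at least $1/2$, makes at least $2^{m-2}-1$ calls in the worst case.*

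*Proof.* We build a polygon with exponentially many edges and hide one extra point just outside one of them.

Let $(p',q')$ carry $t_{m+1}$, and let $q$ be a new state leading to $\{p',q'\}$. Write $w(\rho)$ for the weights with $w_y=\rho+2$ and all other entries 1. Set

$$\varphi(\rho)=U_{w(\rho)}(q),\qquad L=3m+3,\qquad\kappa=\theta^L.$$

Let $\Xi$ be the set of the $2^{m-1}$ odd multiples of $2^{1-m}$ in $(-1,1)$. By (2) and induction on $m$, the iterate $\rho_m$ vanishes when $\rho_1\in\Xi$. As a function of $\rho_1$, all its slopes are $\pm2^{m-1}$. Hence, for $\rho$ near $\xi\in\Xi$,

$$t_{m+1}(w(\rho))=\theta^{3m+2}\big(2^m|\rho-\xi|-1\big).$$

Now $\varphi(\rho)=\theta\,\big(t_{m+1}(w(\rho))+2U_{w(\rho)}(q')\big)$, and the last term is convex in $\rho$. So the slope of $\varphi$ increases by at least $2^{m+1}\kappa$ at $\xi$.

Let $g_\xi$ be the midpoint of the two vertices of $X(q)$ that are optimal immediately to the left and right of $\xi$. Then, for all real $\rho$,

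$$\varphi(\rho)\ge w(\rho)\cdot g_\xi+2^m\kappa\,|\rho-\xi|,\quad\text{with equality at }\rho=\xi. \tag{4}$$

Trajectories from $q$ reach $\bot$ in $O(m)$ steps, so $g_\xi$ has $O(m)$ bits.

Let $p_\xi$ be a leaf with reward $g_\xi+\kappa e_z$, and let $f_\xi$ be the function carried by $(p_\xi,q)$. The family consists of the environments $\mathcal M(p_\xi,q,L,K)$ for $\xi\in\Xi$. As before, we choose $K=O(m)$ with $\theta^{-K}\ge2^{|S|}$.

By (4), $f_\xi(w(\xi))=\kappa$, so $w(\xi)$ is an embedding by Lemma 4. Its cost is at most $3+\theta(4+3)<7$.

If $w_z\le0$, then $f_\xi(w)\le0$, because $g_\xi\in X(q)$. If $w_z>0$, then (4) and homogeneity show that $f_\xi(w)>0$ requires $|w_y/w_z-2-\xi|<2^{-m}$. Points of $\Xi$ are at least $2^{2-m}$ apart. Thus each $w$ satisfies $f_\xi(w)>0$ for at most one $\xi$.

When $f_\xi(w)\le0$, one of $\alpha_2,\alpha_3$ is optimal, and neither can reach $p_\xi$. We let the solver return a *default* answer that uses one of them and does not depend on $\xi$.

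Consider a deterministic algorithm making at most $h$ calls, and run it on default answers. Its queries and its output are at most $h+1$ vectors, and they make $f_\xi$ positive for at most $h+1$ points $\xi$. For every other $\xi$, this is the true run, and its output has $f_\xi\le0$. By Lemma 4, that output is not an embedding of cost at most $2^{|S|}$.

For uniformly random $\xi$, the success probability is therefore at most $(h+1)/2^{m-1}$. Averaging over random choices extends this bound to randomised algorithms, and the theorem follows. ∎

## 5. Computational cost of the embedding process

### 5.1. Matching upper bounds

Proposition 1 shows that the threshold $2^{|S|}$ of Theorem 1 cannot be raised beyond $2^{O(|S|)}$. Two further upper bounds complete the picture. Both are routine uses of linear programming, in the manner of [8–10], and we include them for completeness.

**Proposition 2.** *For a total order, the infimum cost can be computed in polynomial time. If it is finite, so can an embedding within any given additive error of it.*

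*Proof.* By (F1), $n$ successive linear programs give $x^*$. Now solve, in the variables $w$ and $U$,

$$\min\ w\cdot x^*\quad\text{s.t.}\quad U(s)\ge Q_{w,U}(s,\alpha)\ \ \forall s,\alpha,\qquad U(s_0)\le w\cdot x^*,\qquad w\ge0,\quad w_a=1. \tag{5}$$

By (F2), a vector $w\ge0$ with $w_a=1$ extends to a feasible solution exactly when $x^*$ is $w$-optimal. So every embedding is feasible, with objective equal to its cost.

Conversely, let $w$ be feasible and let $w^\circ$ be as in Proposition 1. For $0<\lambda\le1$, the vector $(1-\lambda)w+\lambda w^\circ$ is positive and has $x^*$ as its only optimal vector. It is thus an embedding, and its cost is $w\cdot x^*+\lambda(w^\circ-w)\cdot x^*$. Taking $\lambda$ small proves both claims. ∎

**Proposition 3.** *For a fixed value system, deciding whether some embedding has cost at most a given rational $C$ is in NP. With a bounded number of actions per state, it can be decided in time $2^{O(|S|)}$ times a polynomial.*

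*Proof.* Guess, or enumerate, non-empty sets $G(s)\subseteq\mathcal A(s)$. Consider the linear system

$$w>0,\quad w_a=1,\quad U(s_0)\le C,\qquad U(s)\ge Q_{w,U}(s,\alpha)\ \text{ with equality exactly for }\alpha\in G(s).$$

By (F2), every solution has $U=U_w$. Its optimal vectors form the set $X_G$ of value vectors of policies restricted to $G$, which does not depend on $w$.

A suitable embedding therefore exists exactly when, for some $G$, the system is feasible and no $x'\in X$ dominates any $x\in X_G$. By Lemma 1, dominance depends only on the signs of $x'-x$. By (F1), each of the at most $3^n$ sign patterns can be tested by a linear system in two occupancy measures. ∎

Together with Theorem 1, these give the classification.

**Corollary 1.** *Fix a value system (Definition 1). Deciding whether an environment has an embedding of cost less than a given rational is in P if the order is total, and is NP-complete otherwise.*

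*Proof.* For total orders, compare the bound with the infimum from Proposition 2. Otherwise, apply Theorem 1 with bound 7, and Proposition 3 with a strict inequality on the cost. ∎

### 5.2. The cost of a margin

Proposition 2 may suggest that program (1) can also be solved without the convex hull. The next theorem shows that the margin prevents this.

**Theorem 3.** *Fix a rational $\epsilon>0$ and a totally ordered value system with $n\ge3$ in which achievement is not first. It is coNP-hard to distinguish environments where (1) has a feasible point of objective at most $1+2\epsilon/\gamma$ from those where all feasible points have objective greater than $2^{|S|}$. This holds for environments that are acyclic apart from a terminal state, with rewards in $\{-1,0,1\}$ and transition probabilities in $\{0,\frac12,1\}$.*

*Proof.* Let $u$ be the first value, let $z=a$, and let $y$ be a third value. Take $(p,q)$, $f$ and $L$ from Lemma 3, and let $\beta=1+\theta^{L+3}$.

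Let $c$ be a leaf with reward $-e_u$. Let $c'$ have one action, with reward $-e_u$, leading to $\{c'',\bot\}$, where $c''$ is obtained from $c$ by $L+2$ delays. Then $X(c')=\{-\beta e_u\}$. Let $d$ be obtained by $K$ delays from a state leading to $\{p,c'\}$.

The initial state has three actions, each with reward $e_u$:

| Action | Leads to | Value vectors |
|---|---|---|
| stop | $\{\bot,\bot\}$ | $e_u$ |
| far | $\{q,c\}$ | $e_u+\theta\,(X(q)-e_u)$ |
| near | $\{d,\bot\}$ | $e_u+\theta^{K+2}(X(p)-\beta e_u)$ |

Thus $x^*=e_u$, and the objective of (1) is $w_u$.

Suppose $\Phi$ is unsatisfiable, so that $U_w(p)\le U_w(q)$ for all $w$. Let $w>0$. If $U_w(q)\le w_u$, then *near* is strictly worse than *stop*. Otherwise it is strictly worse than *far*. Hence every $x\in P\setminus\{x^*\}$ has the form $e_u+\theta(g-e_u)$ with $g\in X(q)$.

Set $w_u=1+\epsilon/\theta$ and all other weights to 1. Then $w\cdot g\le1$, so $w\cdot(x^*-x)\ge\theta(w_u-1)=\epsilon$. This point is feasible, with objective $1+2\epsilon/\gamma$.

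Suppose $\Phi$ is satisfiable. Take $w_y$ from Lemma 3, set $w_u=U_w(q)+\theta^L/2$, and set all other weights to 1. This is well defined because $U_w(q)\in[0,3]$ depends only on $w_y$ and $w_z$. Moreover, $0<w_u<4$.

Now *far* is strictly worse than *stop*. In contrast, *near* is strictly better than *stop*, because

$$U_w(p)-\beta w_u=f(w)-\theta^L/2-\theta^{L+3}w_u>\theta^L/2-4\theta^{L+3}>0 .$$

So $P$ contains a vertex $x=e_u+\theta^{K+2}(g-\beta e_u)$ with $g\in X(p)$, and in particular $g\ge0$. Every feasible $w'$ must satisfy

$$\epsilon\le w'\cdot(x^*-x)\le\theta^{K+2}\beta\,w'_u\le\theta^{K+1}w'_u .$$

As in Theorem 1, we can choose $K=O(m+k)$ so that $\epsilon\,\theta^{-K-1}>2^{|S|}>1+2\epsilon/\gamma$. This completes the reduction. ∎

The same proof applies if $P$ also contains the non-vertex value vectors of deterministic policies that are optimal for positive weights.

## 6. Related work

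### 6.1. Ethical embeddings and lexicographic weights

Ethical embeddings were introduced for one moral value in [2] and extended to total orders in [1]. An approximate version for deep reinforcement learning appears in [11]. Weights that reproduce a lexicographic optimum go back to Sherali [8]. Hajieghrary et al. [10] recently described them as a slice of a normal cone for convex control problems with totally ordered rules.

These works have a single target value vector. Under a partial order many vectors are aligned, and our reduction places the difficulty in choosing which one to incentivise. We know of no earlier complexity lower bound for either the partially ordered problem or program (1).

### 6.2. Reward design

The closest hardness result is due to Banihashem et al. [12]. Their designer may alter every reward so that all near-optimal deterministic policies are admissible. They show that the least Euclidean change is NP-hard to approximate within $\sqrt{(|S||\mathcal A|)^{1-\eta}}$, for every constant $\eta\in(0,1)$. Ben-Porat et al. [13] prove NP-hardness for reward shaping under a budget.

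In both works the number of design variables grows with the environment. Our gap is exponential and arises with only two free weights, although the costs differ and the results are not formally comparable. Hardness caused by a single parameter with exponentially many breakpoints also occurs in contract design [14].

### 6.3. Piecewise linear computation

The iterated tent map is familiar from Telgarsky's depth separation for neural networks [15]. Froese et al. [16] show that positivity of a deep ReLU network is NP-hard even with one input. Writing such networks as differences of convex functions is also standard [17]. Lemmas 2 and 3 adapt these ideas to discounted environments of linear size.

Superpolynomial Pareto curves for two objectives appear in [18]. Recursions with exponentially many linear pieces appear in [19] and, for Markov decision processes, in [20]. We claim no novelty for the size of the polygon in Theorem 2. A large hull does not by itself make embedding hard, as Proposition 2 shows. Our contribution is the link between these constructions and value systems, made in Lemma 4 and Theorem 3.

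## 7. Conclusion and future work

Among value systems that rank some value above achievement, total orders are exactly those whose minimal embeddings can be computed in polynomial time, unless P = NP. Embeddings exist for all the others, but an efficient designer must sometimes pay exponentially more than necessary. For total orders with at least three values, efficiency also requires giving up the exact margin program of [1].

Two questions remain. Our environments use random transitions to add value functions, so the complexity of deterministic environments is open. They also depend on very small differences in value. It would be useful to know how the complexity grows with the number of values when a fixed tolerance in alignment is accepted.
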